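# Sharp Hölder Exponents for One Stage Stochastic Programs with Uniquely Solvable Monotone Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the Lipschitz and square-root stability proved by Liu, Xu and Lin survives when their error bounds are not assumed uniform in the probability measure. We consider $m$ monotone linear complementarity constraints whose data are affine in a random vector ranging over a polytope in $\mathbb{R}^d$, and we assume that they have exactly one solution for every measure. The optimal values of linear objectives, as functions of the mean of the random vector, turn out to be exactly the piecewise rational functions that are calm at every point. The worst Hölder exponent of the solution mapping is $1$ for $d=1$, has exact order $m^{-d}$ for each fixed $d\ge2$, and is $2^{-\Theta(m)}$ when $d$ is unrestricted. Sample average approximation converges at rate $N^{-1/2}$ for each fixed measure. Yet, with $d$ proportional to $m$, there are problems for which any estimator of the optimal value needs a sample size doubly exponential in $m$ to guarantee accuracy $1/16$.

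**Keywords** SMPEC · Monotone LCP · Error bound · Hölder exponent · Sample average approximation

## 1 Introduction

In a one stage stochastic mathematical program with complementarity constraints (SMPEC), the equilibrium condition is imposed on expected values. The distribution is usually replaced by an approximation, and one wants to know how far the solution moves as a result. Birbil et al. [2] and Meng and Xu [3] studied this question for sampling schemes.

Liu, Xu and Lin [1] treated general perturbations $Q$ of the measure $P$, using Römisch's pseudo metric $\mathscr D$ [4]. They proved that the feasible set is Lipschitz continuous in $Q$ if a linear error bound holds with one constant for all $Q$ near $P$. For monotone problems they pointed to a square-root error bound of the kind due to Mangasarian and Shiau [5]. They noted that it gives Hölder continuity with exponent $1/2$, again if the constant is uniform. Their paper ends by asking for weaker conditions.

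We study this question where the prospects look best. The constraints are linear and monotone, the random vector ranges over a polytope in $\mathbb R^d$, and the solution is unique for every measure. The square-root bound then holds for each single $Q$, and only its uniformity is in doubt. We prove three results for this class.

- The optimal value functions of linear objectives are exactly the piecewise rational functions that are calm at every point (Theorem 3.1).
- With $m$ constraints and $2\le d\le m/18$, the worst Hölder exponent of the solution is $1/K$, where $\frac14\lfloor m/(9d)\rfloor^d\le K\le(22m/d)^d$. For larger $d$ it is $2^{-\Theta(m)}$ (Theorem 3.3). A uniform error bound with an exponent of this order always holds (Theorem 3.2).
- No statistical procedure avoids the loss (Theorem 4.1).

The feasible sets in our examples are single points, so the lower bounds also apply to every larger class of SMPECs.

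Why does existing theory not settle the matter? Lipschitz estimates between two perturbed problems are known for P-matrices [6, 7] and under strong regularity [8]. These hypotheses require uniqueness under every small change of the right-hand side, whereas a change of measure moves the data only in the directions allowed by the noise. The estimates in [9–11] compare a perturbed problem with one reference problem. Luo and Tseng [12] characterized when Hoffman constants stay bounded under perturbation; our concern is what happens when error bound constants blow up. The general effective Łojasiewicz inequality of Basu and Mohammad-Nezhad [13] gives the exponent $(8D)^{2(n+7)}$ for data of degree $D$ in $n$ variables, which is too large to yield the order $m^d$. The closest precedents for Theorem 3.1 represent piecewise *linear* functions by complementarity problems or parametric linear programs [14, 15].

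Several tools are borrowed. Chains of equations $\theta_{j+1}=\theta_j^k$ are the classical source of bad Łojasiewicz exponents [16], and a similar chain produces exponentially small exponents in semidefinite programming [17]. Removing a thin exceptional set with a power of a polynomial is a familiar device for continuous rational functions; see, e.g., [18]. Deformation followed by a multihomogeneous Bézout count was used in [19] to bound algebraic degrees of optimal values.

Section 2 collects definitions and known results. Section 3 contains the characterization and the exponents. Section 4 deals with sampling, and Sect. 5 lists some open questions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The operations $a_+=\max\{a,0\}$ and $\min\{a,b\}$ act componentwise. The letter $C$ denotes positive constants that may depend on the problem and may change between occurrences.

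$\mathrm{LCP}(M,q)$ is the problem $0\le z\perp Mz+q\ge0$. It is *monotone* if $v^TMv\ge0$ for all $v$. In that case, by Minty's lemma, $z\ge0$ is a solution iff
$$(My+q)^T(y-z)\ge0\quad\text{for all }y\ge0. \tag{1}$$

**Definition 2.1** Let $\Xi\subset\mathbb R^d$ be compact and $f:\Xi\to\mathbb R^n$.

- $f$ is *piecewise rational* if $\Xi$ is a finite union of semialgebraic sets, on each of which $f=r/p$ for a polynomial map $r$ and a polynomial $p$ without zeros on that set.
- $f$ is *calm at* $\theta$ if there is $L$ with $\|f(\theta')-f(\theta)\|\le L\|\theta'-\theta\|$ for all $\theta'\in\Xi$.
- The *Hölder exponent* of $f$ is the supremum of those $\alpha\in(0,1]$ for which $\|f(\theta')-f(\theta)\|\le C\|\theta'-\theta\|^\alpha$ on $\Xi\times\Xi$ for some $C$.

We use the following known facts. For (F2)–(F4), see [20].

**(F1)** (Robinson [9]) Given $(M,q)$, there is $L$ such that, for all $q'$ near $q$, each solution of $\mathrm{LCP}(M,q')$ lies within $L\|q'-q\|$ of the solution set of $\mathrm{LCP}(M,q)$.

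**(F2)** Sets defined by first order formulas in polynomial inequalities are semialgebraic, and semialgebraic set-valued maps have semialgebraic selections. A semialgebraic function on a set of dimension at most $k$ is continuous outside an algebraic set of dimension less than $k$.

**(F3)** For small $\delta>0$, a semialgebraic function of $\delta$ is a convergent Laurent series in $\delta^{1/k}$, with finitely many negative powers, for some integer $k\ge1$.

**(F4)** Let $V\subseteq\mathbb R^d$ be an irreducible algebraic set of dimension $k$. Its proper algebraic subsets have smaller dimension, and its singular points form such a subset. Near a nonsingular point, $V$ is the zero set of $d-k$ polynomials from its ideal whose gradients are independent.

**(F5)** (Multihomogeneous Bézout theorem [21]) Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ unknowns. Suppose the $i$th equation has degrees at most $a_i$ and $b_i$ in the two groups. Then the number of isolated complex solutions is at most the coefficient of $s^{n_1}t^{n_2}$ in $\prod_i(a_is+b_it)$.

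## 3 Sensitivity Analysis

Let $\Xi\subset\mathbb R^d$ be a polytope, and let $M(\xi)\in\mathbb R^{m\times m}$ and $q(\xi)\in\mathbb R^m$ be affine in $\xi$. For a probability measure $Q$ on $\Xi$, consider
$$\begin{array}{ll}\min & c^Tz\\ \text{s.t.} & z\in Z,\\ & 0\le z\perp \mathbb E_Q[M(\xi)z+q(\xi)]\ge0.\end{array} \tag{2}$$
Every linear model with finitely many scenarios has this form, with $\Xi$ the convex hull of the scenario data. The problem depends on $Q$ only through $\theta_Q:=\mathbb E_Q[\xi]\in\Xi$.

**Assumption 3.1** *For every $\theta\in\Xi$, $\mathrm{LCP}(M(\theta),q(\theta))$ is monotone and has exactly one solution $z(\theta)$.*

These solutions are bounded, as we show next, and $Z$ is any box that contains them all. The optimal value is then $\vartheta(Q)=c^Tz(\theta_Q)$. With $w(\theta,z):=M(\theta)z+q(\theta)$, the pseudo metric of [1] becomes
$$\mathscr D(Q,Q')=\max_{z\in Z}\|w(\theta_Q,z)-w(\theta_{Q'},z)\|_\infty\le C\|\theta_Q-\theta_{Q'}\|. \tag{3}$$

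**Proposition 3.1** *Under Assumption 3.1, $z(\cdot)$ is bounded, calm at every point of $\Xi$, and piecewise rational.*

*Proof* Suppose that $\theta_n\to\theta$, $\|z(\theta_n)\|\to\infty$ and $z(\theta_n)/\|z(\theta_n)\|\to v$. Dividing (1) by $\|z(\theta_n)\|$ and passing to the limit gives $w(\theta,y)^Tv\le0$ for all $y\ge0$. Then $z(\theta)+v$ satisfies (1) at $\theta$, contrary to uniqueness. So $z(\cdot)$ is bounded.

The point $z(\theta')$ solves $\mathrm{LCP}(M(\theta),q')$ with $q'=q(\theta')+(M(\theta')-M(\theta))z(\theta')$, and $\|q'-q(\theta)\|\le C\|\theta'-\theta\|$. Calmness follows from (F1) for $\theta'$ near $\theta$, and from boundedness for the other $\theta'$.

Let $I$ be the support of $z(\theta)$. Consider the polyhedron defined by $z\ge0$, $w(\theta,z)\ge0$, $z_i=0$ for $i\notin I$, and $w_i(\theta,z)=0$ for $i\in I$. It consists of solutions, so it is a single point. Hence $z(\theta)$ satisfies $m$ linearly independent equations among $z_i=0$ and $w_i(\theta,z)=0$. Each choice of $m$ equations works on a semialgebraic set of $\theta$, where Cramer's rule gives a rational formula. □

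In particular, the calmness conclusion of [1, Theorem 3.1(iii)] holds for (2) without a uniform error bound. We now show that Proposition 3.1 says all that can be said about the optimal value.

### 3.1 Characterization of Optimal Value Functions

The first lemma turns linear inequalities into a monotone LCP while preserving uniqueness.

**Lemma 3.1** *Let $T,s,B,b$ be affine in $\theta\in\Xi$, with $T(\theta)$ strictly lower triangular, and let $D$ be a constant matrix. Define $u(\theta)\in\mathbb R^{n_1}$ recursively by $u=(T(\theta)u+s(\theta))_+$, where $n_1=0$ is allowed. Suppose that the system of $n_3$ inequalities*
$$B(\theta)x\le b(\theta)+Du(\theta) \tag{4}$$
*has exactly one solution $x(\theta)\in\mathbb R^{n_2}$ for each $\theta$, and that $x(\cdot)$ is bounded. Then there are data satisfying Assumption 3.1, with $m=n_1+n_2+n_3$, such that $z(\theta)=(u(\theta),x(\theta)+x^0,0)$ for a constant vector $x^0$.*

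*Proof* A translation of $x$ keeps the data affine, so we may assume $x(\theta)\ge0$. Put $\Lambda=\mathrm{diag}(\kappa^{n_1},\dots,\kappa)$ and consider
$$\begin{aligned}&0\le u\perp\Lambda\big(u-T(\theta)u-s(\theta)\big)\ge0,\\ &0\le x\perp B(\theta)^T\lambda\ge0,\\ &0\le\lambda\perp\lambda-B(\theta)x+b(\theta)+Du\ge0.\end{aligned} \tag{5}$$
As $\kappa\to\infty$, $\Lambda^{1/2}T(\theta)\Lambda^{-1/2}\to0$ uniformly on $\Xi$. The terms containing $B$ cancel in the quadratic form of (5). For large $\kappa$, that form is therefore at least
$$\tfrac\kappa2\|u\|^2+\lambda^TDu+\|\lambda\|^2\ge0.$$

The point $(u(\theta),x(\theta),0)$ solves (5). In any solution, the first line forces $u=u(\theta)$. Write $\beta=b(\theta)+Du(\theta)$ and $B=B(\theta)$. The other two lines give
$$\|\lambda\|^2=\lambda^TBx-\lambda^T\beta=-\lambda^T\beta\le-\lambda^TBx(\theta)\le0.$$
Thus $\lambda=0$, so $x$ satisfies (4) and equals $x(\theta)$. □

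Let $f:\Xi\to\mathbb R$. We consider inequalities in a scalar unknown $x$ of the form
$$|a(\theta)x-b(\theta)|\le g(\theta), \tag{6}$$
where $a,b$ are polynomials and $g$ is a finite sum of positive parts of polynomials. We call (6) *valid* if $x=f(\theta)$ satisfies it for every $\theta\in\Xi$. A valid inequality *determines $f$ at* $\theta$ if $a(\theta)\ne0$ and $g(\theta)=0$.

**Lemma 3.2** *Let $f$ be piecewise rational and calm at every point of $\Xi$. Then there is a finite set of valid inequalities such that, at each point of $\Xi$, one of them determines $f$.*

*Proof* We prove the assertion for the points of $\Xi\cap V$, where $V$ is any algebraic set, by induction on $\dim V$. The empty set is trivial, and we may assume that $V$ is irreducible. By (F4) and the induction hypothesis, it suffices to treat the points outside some proper algebraic subset $V'$ of $V$.

*Step 1: choice of $V'$.* Write $\Xi\cap V$ as a finite union of pieces
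$$S=\{\theta\in V:h_0(\theta)=0,\ h_1(\theta)>0,\dots,h_l(\theta)>0\},$$
on each of which $f=r/p$ with $p\ne0$. Let $L(\theta)$ be the least calmness constant of $f$ at $\theta$; this is a semialgebraic function. By (F2) and (F4), there is a proper algebraic subset $V'$ of $V$ that contains

- the singular points of $V$;
- the discontinuities of the restriction of $L$ to $\Xi\cap V$;
- the zeros in $V$ of each $h_i$, from any piece, that does not vanish identically on $V$.

Fix a piece $S\not\subseteq V'$. Then $h_0$ vanishes identically on $V$ and $h_1,\dots,h_l$ do not. In particular $S$ is open in $V$. Let $v_1,\dots,v_s$ generate the ideal of $V$, and put
$$\psi=pf-r,\qquad g=\sum_{i=1}^s|v_i|+\sum_{i=1}^l(-h_i)_+ .$$
Outside $V'$, the zeros of $g$ are exactly the points of $S$.

*Step 2: a local estimate.* We claim that $|\psi|\le Cg$ on a neighborhood in $\Xi$ of each $\theta^0\in\Xi\setminus V'$. If $g(\theta^0)>0$, this follows from continuity.

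Otherwise $\theta^0$ lies in $S$ and is a nonsingular point of $V$. For $\theta\in\Xi$ near $\theta^0$, let $\theta'$ be a nearest point of $V$. By (F4) and the implicit function theorem,
$$\|\theta-\theta'\|\le C\sum_i|v_i(\theta)|\le Cg(\theta).$$
Since $\theta'$ is near $\theta^0$, we have $\theta'\in S$ and $L(\theta')\le L(\theta^0)+1$. Thus $\psi(\theta')=0$, and calmness at $\theta'$ gives $|\psi(\theta)|\le C\|\theta-\theta'\|$ with $C$ independent of $\theta$. This proves the claim.

*Step 3: a global estimate.* Choose a polynomial $e\ge0$ with zero set $V'$ and with $e\le1$ on $\Xi$. For $0<t\le1$, let $\mu(t)\ge0$ be the least constant such that $|\psi|\le\mu(t)g$ on $\{\theta\in\Xi:e(\theta)\ge t\}$. It is finite by Step 2 and compactness.

The function $\mu$ is nonincreasing and semialgebraic, so (F3) gives $\mu(t)\le Ct^{-n}$ for some integer $n\ge1$. Taking $t=e(\theta)$ shows that
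$$|e^np\,x-e^nr|\le Cg$$
holds at $x=f(\theta)$ when $e(\theta)>0$. It holds trivially when $e(\theta)=0$. This inequality is therefore valid, and it determines $f$ on $S\setminus V'$. There are finitely many pieces, which completes the induction. □

**Theorem 3.1** *Let $\Xi$ be a polytope and $f:\Xi\to\mathbb R$. The following are equivalent:*

(i) *$f$ is piecewise rational and calm at every point of $\Xi$;*

(ii) *there is a problem (2) satisfying Assumption 3.1 such that $\vartheta(Q)=f(\theta_Q)$ for all $Q$.*

*Proof* Proposition 3.1 shows that (ii) implies (i). Assume (i), and take the inequalities supplied by Lemma 3.2. For each $\theta$, their only common solution is $x=f(\theta)$. We rewrite them in the form (4), letting the multi-index $\nu$ range up to the largest degree that occurs in them.

Choose $R$ with $|\theta^\nu|\le R$ on $\Xi$. Introduce $u_\nu=\theta^\nu+R$ through
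$$u_0=1+R,\qquad u_{\nu+e_i}=\big(\theta_i(u_\nu-R)+R\big)_+,$$
using one such relation for each multi-index. Every polynomial that occurs is now an affine function of $u$. Append to $u$ the positive parts that occur on the right-hand sides of (6). The resulting vector obeys a recursion as in Lemma 3.1.

Next introduce unknowns $x_\nu$, with $x_0=x$ and $x_{\nu+e_i}=\theta_ix_\nu$, and write each equation as two inequalities. Each product $a(\theta)x$ becomes a fixed linear combination of the $x_\nu$. We obtain a system (4) whose only solution is $x_\nu=\theta^\nu f(\theta)$.

By Lemma 3.1, $f$ plus a constant is a coordinate of a solution mapping $z(\cdot)$. The extra constraint $0\le z_0\perp z_0-1\ge0$ lets the objective remove the constant. □

**Corollary 3.1** *Every rational number in $(0,1]$ is the Hölder exponent of $\theta\mapsto c^Tz(\theta)$ for some problem satisfying Assumption 3.1 with $\Xi=[-1,1]^2$.*

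*Proof* For integers $1\le a\le b$, let
$$f(\theta)=\frac{\theta_1^a\theta_2^2}{\theta_2^2+\theta_1^{2b}},\qquad f(0)=0.$$
It is smooth away from $0$ and satisfies $|f|\le|\theta_1|^a$, so Theorem 3.1 applies. For $\theta_1\ne0$ we have $|\partial_1f|\le a+2b$ and $|\partial_2f|\le|\theta_1|^{a-b}$. A change of size $\delta$ in $\theta_2$ thus changes $f$ by at most $\min\{|\theta_1|^a,|\theta_1|^{a-b}\delta\}\le\delta^{a/b}$. Since $f(t,t^b)-f(t,0)=t^a/2$, the exponent is exactly $a/b$. □

### 3.2 Hölder Stability of the Solution

Theorem 3.1 does not control the number of constraints. The next example shows that very small exponents need only a few of them.

**Proposition 3.2** *Let $k,d\ge2$, $\Xi=[-1,1]^d$ and $E=k^d-k+1$. There is a problem (2) satisfying Assumption 3.1, with $m=6kd+11\le9kd$, that has the following properties.*

(i) *The entries of $M(\theta)$ belong to $\{0,\pm1,\pm\theta_1,\dots,\pm\theta_d\}$, and $c$ is a coordinate vector.*

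(ii) *For $0<t\le1/2$, the point $\theta=(t,t^k,\dots,t^{k^{d-1}})$ and a point $\theta'\in\Xi$ that differs from it only in the first coordinate satisfy*
$$\|\theta'-\theta\|\le t^E,\qquad c^Tz(\theta')-c^Tz(\theta)\ge t^2/2. \tag{7}$$

*Proof* Put $p_j=\theta_j^k-\theta_{j+1}$ for $1\le j\le d$, with $\theta_{d+1}=0$. These polynomials vanish simultaneously only at $\theta=0$. Consider the system
$$s_1=\theta_1,\quad s_2=\theta_1s_1,\quad 0\le x\le s_2,\quad p_1^2(x-s_2)+\sum_{j=2}^dp_j^2x=0. \tag{8}$$
For $\theta\ne0$, its only solution has
$$x=f(\theta):=\frac{\theta_1^2p_1^2}{p_1^2+\dots+p_d^2},$$
which does lie in $[0,\theta_1^2]$. For $\theta=0$, the inequalities force $x=0$.

An expression $v$ in the unknowns can be multiplied by $p_j$ with $k$ new unknowns and $k$ equations:
$$y_1=\theta_jv,\qquad y_i=\theta_jy_{i-1}\ \ (1<i<k),\qquad y_k=\theta_jy_{k-1}-\theta_{j+1}v.$$
Do this twice for each $j$. Then (8) becomes a system with affine data that has $2kd+3$ unknowns, $2kd+3$ equations and two inequalities. Its solution is unique and bounded. Lemma 3.1, with $n_1=0$ and $n_3=4kd+8$, gives $m=6kd+11$. Taking the coordinate of $x$ as the objective gives (i), and $c^Tz(\cdot)$ is $f$ plus a constant.

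At the point $\theta$ in (ii), $p_1=\dots=p_{d-1}=0$ and $p_d=t^{k^d}$, so $f(\theta)=0$. Replace the first coordinate by
$$t'=t\big(1+t^{k^d-k}\big)^{1/k}\in[t,t+t^E].$$
Only $p_1$ changes, and it becomes $t^{k^d}$. Hence $f(\theta')=t'^2/2\ge t^2/2$. □

Let $P$ be uniform on $\{-1,1\}^d$, so that $\theta_P=0$ is an interior point of $\Xi$. By (3) and (7), the feasible set mapping of the example is not Hölder continuous in $\mathscr D$ with any exponent above $2/E$, in any neighborhood of $P$. For $k=3$ and $d=2$ this bound is already $2/7$. In that case none of the error bounds (4)–(6) of [1] holds uniformly near $P$, since each would give exponent at least $1/2$. The results of [1] are not contradicted, because uniformity is a hypothesis there.

The following theorem supplies an error bound that does hold uniformly. Put
$$K(m,d):=\max_{0\le j\le d}\,2^j\binom{4m}{j}.$$

**Theorem 3.2** *Under Assumption 3.1, there is $\beta>0$ such that, with $K=K(m,d)$,*
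$$\|z-z(\theta)\|\le\beta\,\|\min\{z,w(\theta,z)\}\|^{1/K}\quad\text{for all }\theta\in\Xi,\ z\in Z. \tag{9}$$
*Consequently $\|z(\theta_Q)-z(\theta_{Q'})\|\le C\,\mathscr D(Q,Q')^{1/K}$ for all $Q,Q'$.*

*Proof* *Step 1: an auxiliary program.* To each $I\subseteq\{1,\dots,m\}$ attach the inequalities
$$z\ge0,\qquad w(\theta,z)\ge0,\qquad w_i(\theta,z)\le0\ \ (i\in I),\qquad z_i\le0\ \ (i\notin I).$$
If $\|\min\{z,w(\theta,z)\}\|\le\delta$, then for some $I$ each of them is violated by at most $\delta$.

Fix two sets $I,I'$, an index $l$ and a sign $\sigma$. Write $y=(z,z')$ and $v=(\theta,y)$. List as $g_i(v)\le0$ the inequalities for $(I,z)$, those for $(I',z')$, and linear inequalities describing $\theta\in\Xi$ and $z,z'\in Z$. For $a_i\in(1,2)$ and a vector $b$ in the unit cube, define
$$\phi(\delta)=\max\big\{\sigma(z_l-z'_l)+\delta\,b^Tv:\ g_i(v)\le\delta a_i\text{ for all }i\big\}. \tag{10}$$
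The feasible sets are compact and shrink as $\delta\downarrow0$. If they are eventually empty, the pair $I,I'$ does not occur for small $\delta$ and we discard it. Otherwise, every limit of feasible points as $\delta\downarrow0$ has $z=z'=z(\theta)$. Hence $\phi(\delta)\to0$.

It suffices to show that $\phi(\delta)\le C\delta^{1/K}$ for small $\delta$, for one choice of $(a,b)$. Indeed, taking $z'=z(\theta)$ and running through the finitely many $I,I',l,\sigma$ then gives (9) for small residuals. For the other residuals, (9) follows because $Z$ is bounded.

*Step 2: a nonsingular branch.* Let $c_0$ be the gradient of $\sigma(z_l-z'_l)$. For a set $J$ of constraints, consider the square system
$$\sum_{i\in J}\lambda_i\nabla g_i(v)=c_0+\delta b,\qquad g_i(v)=\delta a_i\quad(i\in J). \tag{11}$$
Fix $\delta>0$. By Sard's theorem, for almost every $(a,b)$ the following hold for all $J$:

- the gradients $\nabla g_i$, $i\in J$, are independent wherever these constraints are all active;
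- every real solution of (11) has a nonsingular Jacobian.

By Fubini's theorem, we can fix $(a,b)$ so that both statements hold for almost every $\delta$. The exceptional set of $\delta$ is semialgebraic, and hence finite.

For all small $\delta$, each maximizer of (10) therefore has multipliers that solve (11) with $J$ the active set. By (F2), we can select such a solution semialgebraically, and $J$ is constant for small $\delta$. By (F3), the selection is a convergent Laurent series $\gamma(\tau)$ in $\tau=\delta^{1/k}$. Choose $k$ minimal.

By analytic continuation, $\gamma(\tau)$ solves (11) with $\delta=\tau^k$ for all small complex $\tau\ne0$. The Jacobian determinant along $\gamma$ is a nonzero Laurent series, so it does not vanish for such $\tau$. By minimality of $k$, the series $\gamma(\zeta\tau)$ with $\zeta^k=1$ are distinct. Thus, for small $\delta>0$, system (11) has at least $k$ isolated complex solutions.

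*Step 3: counting.* Each $g_i$ is affine in $\theta$ alone, or affine in $y$ alone, or a component of $\pm w(\theta,z)$ or $\pm w(\theta,z')$. Opposite constraints cannot both be active, so $J$ contains $r\le2m$ constraints of the last kind.

The other constraints in $J$ confine $\theta$ and $y$ to affine subspaces, of dimensions $j\le d$ and $n\le2m$. Their gradients are independent. We may therefore eliminate them, together with their multipliers, by projecting the first equation of (11) onto the directions of these subspaces.

Group the remaining unknowns as $\theta$ ($j$ unknowns) and $(y,\lambda)$ ($n+r$ unknowns). The $r$ constraints and the $n$ stationarity equations for $y$ have degrees at most $(1,1)$. The $j$ stationarity equations for $\theta$ have degrees at most $(0,2)$. The coefficient of $s^jt^{n+r}$ in $(s+t)^{n+r}(2t)^j$ is $2^j\binom{n+r}{j}$, so (F5) gives
$$k\le2^j\binom{n+r}{j}\le K.$$
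Now $\phi$ is a Laurent series in $\delta^{1/k}$ that tends to zero. Hence $\phi(\delta)\le C\delta^{1/k}\le C\delta^{1/K}$, which proves (9).

Finally, the residual of $z(\theta_{Q'})$ at $\theta_Q$ is at most $\sqrt m\,\mathscr D(Q,Q')$. This gives the last assertion. □

The proof also allows an upper level decision $x$, in a polytope in $\mathbb R^{n_0}$, that enters $w$ through a term $B(\theta)x$ with $B$ affine. Suppose Assumption 3.1 holds for every $x$. Appending $x$ to $y$ then gives (9) uniformly in $x$, with $4m+n_0$ in place of $4m$ in the definition of $K$.

Let $\alpha(m,d)$ be the infimum of the Hölder exponents of $z(\cdot)$ over all data that satisfy Assumption 3.1 with $m$ constraints and at most $d$ random parameters.

**Theorem 3.3** *The following assertions hold:*

(i) *$\alpha(m,1)=1$;*

(ii) *if $2\le d\le m/18$, then*
$$\frac14\Big\lfloor\frac m{9d}\Big\rfloor^d\le\frac1{\alpha(m,d)}\le\Big(\frac{22m}d\Big)^d;$$

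(iii) *if $m\ge36$ and $d\ge m/18$, then $2^{\lfloor m/18\rfloor-2}\le1/\alpha(m,d)\le81^m$.*

*Proof* Part (i). By Proposition 3.1, $z(\cdot)$ is continuous and is rational on each of finitely many intervals. A bounded rational function of one variable has no pole in the closure of its interval. So $z(\cdot)$ is Lipschitz continuous.

Parts (ii) and (iii). Theorem 3.2 and (3) give $1/\alpha(m,d)\le K(m,d)$. We have $2^j\binom{4m}j\le(8em/j)^j$ for $j\ge1$, and this bound increases for $j\le8m$. Also $\sum_j2^j\binom{4m}j=81^m$. These estimates give the upper bounds.

The example of Proposition 3.2 has Hölder exponent at most $2/E\le4/k^d$. For (ii), take $k=\lfloor m/(9d)\rfloor$. For (iii), take $k=2$ and $\lfloor m/18\rfloor$ parameters. In both cases, add constraints $0\le z_i\perp z_i+1\ge0$ until there are $m$ in total. □

Two features of the setting deserve comment. First, the example changes only the skew-symmetric part of $M$. At an interior point of $\Xi$, nonsymmetric matrices are necessary for such behavior.

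**Proposition 3.3** *Let Assumption 3.1 hold and let $M(\theta)$ be symmetric for all $\theta$. Then $z(\cdot)$ is locally Lipschitz continuous on the interior of $\Xi$.*

*Proof* The function $\theta\mapsto v^TM(\theta)v$ is affine and nonnegative on $\Xi$. If it vanishes at an interior point, it vanishes identically. Hence the collection of index sets $I$ with $M_{II}(\theta)$ nonsingular is the same for all interior $\theta$.

The support of $z(\theta)$ belongs to this collection. Otherwise some $v\ne0$ supported in it would satisfy $M(\theta)v=0$, and $z(\theta)+tv$ would be a second solution for small $t$. So $z(\cdot)$ is a continuous selection of finitely many smooth maps, given by $z_I=-M_{II}(\theta)^{-1}q_I(\theta)$ and $z_i=0$ for $i\notin I$. Such a selection is locally Lipschitz continuous [22]. □

Second, Theorem 3.2 fails for general compact convex sets $\Xi$, already when $m=2$. Take
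$$M(\theta)=\begin{pmatrix}\theta_2&1\\-1&1\end{pmatrix},\qquad q(\theta)=\begin{pmatrix}-\theta_3\\ \theta_1\end{pmatrix}$$
on the set $0\le\theta_1\le\frac12$, $e^{-1/\theta_1}\le\theta_2\le1$, $0\le\theta_3\le\theta_2$, where $e^{-1/0}:=0$. The matrix is positive definite unless $\theta=0$, and there the only solution is $z=0$. So Assumption 3.1 holds. But $z(t,e^{-1/t},0)=(0,0)$ and $z(t,e^{-1/t},te^{-1/t})=(t,0)$, so no positive Hölder exponent exists.

## 4 Empirical Probability Measure

Let $Q^N$ be the empirical measure of $N$ independent observations from $Q$. In [1, Theorem 4.1], an exponential convergence rate for $\vartheta(Q^N)$ is derived under a uniform error bound. For (2), such a rate holds without that hypothesis. The next theorem shows, however, that a guarantee valid for all $Q$ must be much weaker than the guarantee for a single $Q$, whatever estimator is used.

**Theorem 4.1** (i) *Let Assumption 3.1 hold and put $K=K(m,d)$. There are a constant $C$ independent of $Q$, and a constant $C_Q$ for each $Q$, such that for all $N$ and $\epsilon>0$,*
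$$\mathrm{Prob}\{|\vartheta(Q^N)-\vartheta(Q)|\ge\epsilon\}\le2d\exp\big(-N\max\{\epsilon^2/C_Q,\ \epsilon^{2K}/C\}\big).$$

(ii) *Consider the problem of Proposition 3.2, and let $0<\epsilon\le1/16$. There are two measures on $\{-1,1\}^d$ with the following property. If*
$$N\le\tfrac14(4\epsilon)^{-E},$$
*then every estimator of the optimal value based on $N$ independent observations errs by at least $\epsilon$, with probability at least $1/4$, under one of the two measures. Both measures tend to the uniform measure as $\epsilon\downarrow0$.*

*Proof* Part (i). Hoeffding's inequality gives
$$\mathrm{Prob}\{\|\theta_{Q^N}-\theta_Q\|\ge\delta\}\le2d\,e^{-N\delta^2/C},$$
with $C$ depending only on $\Xi$. Calmness at $\theta_Q$ gives the first exponent. Theorem 3.2 and (3) give the second.

Part (ii). We use Le Cam's two-point method [23]. Put $t=2\sqrt\epsilon$ and take $\theta,\theta'$ from (7). Let $Q,Q'$ be the product measures on $\{-1,1\}^d$ with these means. Their optimal values differ by at least $2\epsilon$. Only their first marginals differ, so
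$$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)=\frac{(\theta_1'-\theta_1)^2}{1-t^2}\le\frac43(4\epsilon)^E.$$
By Pinsker's inequality, the laws of the two samples have total variation distance at most $1/\sqrt6<1/2$. An estimate cannot be at distance less than $\epsilon$ from both optimal values. Hence the two error probabilities sum to more than $1/2$. Finally, $\theta$ and $\theta'$ tend to $0$ with $\epsilon$. □

For each fixed $d\ge2$, sample average approximation thus guarantees accuracy $\epsilon$ for all $Q$ with a sample size of order $\epsilon^{-O(m^d)}$. In the worst case, every estimator needs order $\epsilon^{-\Omega(m^d)}$.

Taking $k=2$ in Proposition 3.2 gives $m=12d+11$ constraints, whose matrix has entries $0,\pm1$ in every scenario. For this problem, accuracy $1/16$ requires more than $4^{2^d-2}$ observations.

## 5 Conclusions

For monotone linear constraints with polyhedral noise and unique solutions, we have described what remains of the stability theory of [1] without uniform error bounds. Calmness and the pointwise exponential rate remain, and calmness together with piecewise rationality characterizes the possible optimal value functions. The exponents $1$ and $1/2$ for comparing two perturbed problems do not remain. In the worst case they must be replaced by an exponent of order $m^{-d}$ for fixed $d\ge2$, and by $2^{-\Theta(m)}$ in general.

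Some questions are left open. Our bounds do not identify the base of the exponential in Theorem 3.3(iii). We do not know the sharp exponent when the solution set is multivalued and is only assumed to vary continuously. The construction behind Theorem 3.1 also comes with no bound on the number of constraints needed to represent a given function.

## References

1. Liu, Y., Xu, H., Lin, G.-H.: Stability analysis of one stage stochastic mathematical programs with complementarity constraints. J. Optim. Theory Appl. **152**, 537–555 (2012)
2. Birbil, S.I., Gürkan, G., Listes, O.: Solving stochastic mathematical programs with complementarity constraints using simulation. Math. Oper. Res. **31**, 739–760 (2006)
3. Meng, F., Xu, H.: Exponential convergence of sample average approximation methods for a class of stochastic mathematical programs with complementarity constraints. J. Comput. Math. **24**, 733–748 (2006)
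4. Römisch, W.: Stability of stochastic programming problems. In: Stochastic Programming, pp. 483–554. Elsevier, Amsterdam (2003)
5. Mangasarian, O.L., Shiau, T.-H.: Error bounds for monotone linear complementarity problems. Math. Program. **36**, 81–89 (1986)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
7. Chen, X., Xiang, S.: Perturbation bounds of P-matrix linear complementarity problems. SIAM J. Optim. **18**, 1250–1265 (2007)
8. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
9. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
10. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
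11. Camacho, J.: Bridging local and semilocal stability: a topological approach. arXiv:2603.10542 (2026)
12. Luo, Z.-Q., Tseng, P.: Perturbation analysis of a condition number for linear systems. SIAM J. Matrix Anal. Appl. **15**, 636–660 (1994)
13. Basu, S., Mohammad-Nezhad, A.: Improved effective Łojasiewicz inequality and applications. Forum Math. Sigma **12** (2024)
14. Eaves, B.C., Lemke, C.E.: Equivalence of LCP and PLS. Math. Oper. Res. **6**, 475–484 (1981)
15. Hempel, A.B., Goulart, P.J., Lygeros, J.: Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Autom. Control **60**, 1064–1069 (2015)
16. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hung. **38**, 213–221 (1999)
17. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
18. Kollár, J., Nowak, K.: Continuous rational functions on real and p-adic varieties. Math. Z. **279**, 85–97 (2015)
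19. Jeronimo, G., Perrucci, D., Tsigaridas, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. **23**, 241–255 (2013)
20. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
21. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects m-homogeneous structures. Appl. Math. Comput. **24**, 101–113 (1987)
22. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
23. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
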